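# A Short Proof of Causal Identification under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaber, Zhang and Bareinboim (2018a) characterized when the effect of intervening on a bucket of a partial ancestral graph (PAG) is identifiable, and gave a formula for it. Their proof follows confounding paths from an arbitrary causal diagram to its ancestral graph, and from there to the PAG. We give a simpler proof that first adds edges to the diagram without leaving its equivalence class. In the enlarged diagram, one shortest-path argument yields both the sufficiency of the criterion and the formula, and one pair of explicit models yields necessity. We also obtain short proofs that the associated algorithm is sound and subsumes covariate adjustment.

## 1 INTRODUCTION

Predicting the outcome of an intervention from observational data requires assumptions about causal structure. When these take the form of a causal diagram (Pearl, 2000), the identifiable effects are completely understood (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Conditional independences, however, determine the diagram only up to Markov equivalence. An analyst who learns structure from data therefore holds a PAG, and needs a formula that is correct in every diagram it represents.

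Perković et al. (2015, 2018) determined when covariate adjustment supplies such a formula, and Jaber et al. (2018b) treated interventions on a single variable. Jaber, Zhang and Bareinboim (2018a), henceforth JZB, handled arbitrary sets of treatments. Their main result, Theorem 1, is a necessary and sufficient criterion for intervening on a bucket, together with a formula. Their Theorems 2 and 3 state that the resulting algorithm, IDP, is sound and subsumes adjustment. Complete algorithms followed (Jaber et al., 2019, 2022), and Chen and Mooij (2026) gave a longer and more general treatment that allows selection bias.

JZB's sufficiency proof rests on a transfer result: a c-component of a diagram lies within a pc-component of the PAG. This takes two path arguments, and the result is still used as a building block (Park and Lee, 2026). A further argument converts each diagram's own formula into a common one. Necessity is split into cases, each of which constructs a diagram and invokes the hedge theorem. Several of these steps are deferred to a supplement.

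We use instead the fact that a formula valid for a diagram is valid for its subgraphs. It is thus enough to study members of the class with many edges, and their confounding paths can be read almost directly in the PAG. The contributions are as follows.

1. We prove JZB's Theorem 1 at full strength, without the transfer result, discriminating paths, the graphical test for visibility, or the hedge theorem. No lemma of JZB is assumed. Apart from basic properties of ancestral graphs, the only imported result is Zhang's (2008b) standard procedure for orienting a PAG.
2. The proof gives an equivalent criterion that does not mention pc-components. We use it in a short proof of JZB's Theorem 3, and we also derive their Theorem 2.

Several ingredients have precedents. The closest is due to Bellot (2024), who uses the loyal equivalent graphs of Zhang and Spirtes (2005) to discard redundant diagrams when bounding effects. Proposition 1 below is a reduction of that kind, proved here directly. Adding an edge in place of an inducing path goes back to Richardson and Spirtes (2002), and Hu and Evans (2020) shorten collider paths in a similar way. The telescoping product is Tian's (2002), and parity counterexamples are used by Shpitser and Pearl (2006). What we add is the route from these ideas to the three theorems.

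## 2 PRELIMINARIES

Sets of variables are written in bold. As usual, the observed variables $\mathbf V$ are discrete and $P(\mathbf v)>0$.

**Structural Causal Models.** A *diagram* is a graph over $\mathbf V$ with directed and bi-directed edges and no directed cycle. Two nodes may be joined by both kinds of edge. A DAG with latent variables is represented by its latent projection. Conversely, each bi-directed edge can be read as a latent common parent.

A *model of the diagram* determines each variable from its parents and some mutually independent exogenous variables. Two variables may share an exogenous argument only if a bi-directed edge joins them. A model of a diagram is therefore a model of every diagram containing it. A *c-component* is a connected component of the bi-directed edges, and $\mathcal G_{\mathbf A}$ is the subgraph of $\mathcal G$ induced by $\mathbf A$. Put

$$Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\sum_{\mathbf u}P(\mathbf u)\prod_{V_i\in\mathbf A}P(v_i\mid pa_i,u_i).$$

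This function is positive and depends only on the values of $\mathbf A$ and its parents. It satisfies two elementary identities (Tian, 2002).

- **(Q1)** If $\mathbf A\subseteq\mathbf B$ and $\mathbf A$ has no parent in $\mathbf B\setminus\mathbf A$, then $Q[\mathbf A]=\sum_{\mathbf b\setminus\mathbf a}Q[\mathbf B]$.
- **(Q2)** If no bi-directed edge joins the disjoint sets $\mathbf A$ and $\mathbf B$, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$.

For (Q1), sum in reverse topological order. For (Q2), note that the two products share no exogenous variable.

**Ancestral Graphs.** Every node counts as its own ancestor. An interior node of a path is a *collider* if both incident edges have an arrowhead at it. A path *m-connects* given $\mathbf Z$ if its colliders are ancestors of $\mathbf Z$ and its other nodes lie outside $\mathbf Z$. It is *inducing* if each interior node is a collider and an ancestor of an endpoint.

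The maximal ancestral graph (MAG) of a diagram joins $A$ and $B$ exactly when an inducing path does. The edge is $A\to B$ if $A$ is an ancestor of $B$, and $A\leftrightarrow B$ if neither is an ancestor of the other. We use the following basic facts (Richardson and Spirtes, 2002).

- A diagram and its MAG have the same ancestral relations and m-separations. A MAG, read as a diagram, is its own MAG.
- Non-adjacent nodes $A,B$ of a MAG are m-separated by $\mathrm{An}(\{A,B\})\setminus\{A,B\}$.
- Markov equivalent MAGs, meaning those with the same m-separations, have the same adjacencies and unshielded colliders.

The PAG $\mathcal P$ of an equivalence class shows the edge marks common to all its MAGs, with circles elsewhere. Its edges have the forms $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. The last is a *circle edge*, and $*$ stands for any mark. A *member* of $\mathcal P$ is a diagram whose MAG is in the class.

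**Graphical Notions.** A node $B$ is a *possible child* of $A$, and $A$ a *possible parent* of $B$, if they are joined in $\mathcal P$ by an edge with no arrowhead at $A$. Chaining this relation defines *possibly directed paths* and *possible ancestors*. A child in any member is a possible child in $\mathcal P$. A *bucket* is a connected component of the circle edges.

An edge $A\to B$ of $\mathcal P$ is *visible* if no member $\mathcal D$ has an inducing path between $A$ and $B$ with an arrowhead at $A$ (see Zhang, 2008a). Visibility in $\mathcal P_{\mathbf T}$ is defined likewise, using $\mathcal D_{\mathbf T}$. All other edges are *invisible*. In particular, the ends of a bi-directed edge of a member are joined by an invisible edge in $\mathcal P$, and in every $\mathcal P_{\mathbf T}$ containing them.

A *pc-path* is a path of invisible edges whose interior nodes are all colliders. The *pc-component* of a node consists of the nodes joined to it by pc-paths. Its *dc-component* consists of those joined to it by bi-directed paths. Both include the node itself.

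**Orienting a PAG.** We need one published result on PAGs.

**Fact** (Zhang, 2008b, Lemma 4.1 and Theorem 2). *The graph formed by the circle edges of $\mathcal P$ can be directed into a DAG without unshielded colliders, with the direction of any one edge prescribed. Choosing any such DAG and turning every $\circ\!\!\to$ into $\to$ gives a MAG in the class.*

We call these MAGs the *orientations* of $\mathcal P$. Their bi-directed edges are exactly those of $\mathcal P$.

## 3 ENLARGING A DIAGRAM

We begin with two known properties of PAGs (Zhang and Spirtes, 2005; Zhang, 2008b), which follow quickly from the Fact.

**Lemma 1.** *If $C\,*\!\!\to A$ in $\mathcal P$, then $C$ is outside the bucket of $A$, and $C\,*\!\!\to B$ for every $B$ in that bucket. Either all these edges are bi-directed or none is.*

*Proof.* By induction along circle paths, it suffices to treat $A\circ\!\!-\!\!\circ B$. Some orientation has $B\to A$ and another has $A\to B$. The triple $C,A,B$ is a collider in the first only, so $C$ and $B$ are adjacent.

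In the second orientation their edge points into $B$, since $A\to B\to C\,*\!\!\to A$ is impossible in a MAG. It is not a circle edge of $\mathcal P$, since $A\to B\leftarrow C$ would then be an unshielded collider in the graph of circle edges. Hence $C\,*\!\!\to B$ in $\mathcal P$.

If $C\leftrightarrow A$ but not $C\leftrightarrow B$, the first orientation contains $C\to B\to A\leftrightarrow C$, which is impossible. The converse is symmetric. ∎

Three consequences will be used.

- **(B1)** Every edge inside a bucket is a circle edge.
- **(B2)** If a bi-directed edge joins two buckets, then one joins each node of the first to each node of the second.
- **(B3)** A node with a possible child in another bucket is, in every orientation, a parent of every node of that bucket.

By (B3), a cycle of buckets, each containing a possible parent of the next, would give a directed cycle in an orientation. So the buckets can be ordered with no possible child in an earlier bucket than its possible parent. These are the *partial topological orders*. By (B3) again, they are exactly the bucket orders that are valid in every member.

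**Lemma 2.** *For every MAG $\mathcal M$ in the class, some orientation of $\mathcal P$ contains all directed edges of $\mathcal M$.*

*Proof.* Direct the circle edges along a topological order of $\mathcal M$. If two of them become $A\to B\leftarrow C$, this triple is a collider in $\mathcal M$. Its arrowheads are not invariant, so $A$ and $C$ are adjacent, and by (B1) their edge is a circle edge. The Fact therefore gives an orientation. An edge $A\to B$ of $\mathcal M$ appears in $\mathcal P$ as $\to$, $\circ\!\!\to$ or $\circ\!\!-\!\!\circ$, and in each case it becomes $A\to B$. ∎

We now describe the diagrams in which the main argument takes place.

**Definition 1 (Full Diagram).** A diagram is *saturated* if it contains its MAG, and contains $A\leftrightarrow B$ whenever an inducing path between $A$ and $B$ has arrowheads at both ends. It is *full* if, in addition, its MAG is an orientation of $\mathcal P$.

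**Lemma 3.** *Every diagram is contained in a saturated diagram with the same MAG.*

*Proof.* An inducing path between $A$ and $B$ with a tail at $A$ makes $A$ an ancestor of $B$. Hence, for any missing edge $e$ that saturation requires, some inducing path $\pi$ between its ends has an arrowhead wherever $e$ does.

Adding $e$ changes no ancestral relation. It also creates no adjacency in the MAG. Indeed, substitute $\pi$ for $e$ in any new inducing path. The result is a walk in the old diagram whose interior nodes are all colliders and ancestors of its endpoints. Deleting loops leaves an inducing path. We may therefore add required edges until none is missing. ∎

**Proposition 1.** *Every member of $\mathcal P$ is contained in a full diagram.*

*Proof.* By Lemma 3, assume that the member $\mathcal D$ contains its MAG $\mathcal M$. Take an orientation $\mathcal M^*$ from Lemma 2, and add its directed edges to $\mathcal D$ to obtain $\mathcal D^*$.

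The directed edges of $\mathcal D$ lie in $\mathcal M$, so $\mathcal D^*$ has exactly the directed edges of $\mathcal M^*$. The bi-directed edges of $\mathcal M^*$ are invariant, so $\mathcal D^*$ contains them too. Each added edge is parallel to a bi-directed edge of $\mathcal M$, and hence of $\mathcal D$.

Consider an inducing path between $A$ and $B$ in $\mathcal D^*$. Its interior lies in $\mathbf Z=\mathrm{An}_{\mathcal M^*}(\{A,B\})\setminus\{A,B\}$. Replace each added edge on it by the parallel bi-directed edge. This gives a path in $\mathcal D$ whose interior nodes are all colliders in $\mathbf Z$. Thus $A$ and $B$ are m-connected given $\mathbf Z$ in $\mathcal D$, and therefore in $\mathcal M^*$. So they are adjacent in $\mathcal M^*$.

It follows that the MAG of $\mathcal D^*$ is $\mathcal M^*$. Apply Lemma 3 once more. ∎

Full diagrams obey simple local rules.

**Corollary 1.** *Let $\mathcal G$ be a full diagram.*

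1. *Every bi-directed edge of $\mathcal G$ is bi-directed in $\mathcal P$ or has a parallel directed edge in $\mathcal G$.*
2. *Suppose $\mathcal G$ contains both $B\to C$ and $B\leftrightarrow C$, and let $A\ne C$. In $\mathcal G$, $A\leftrightarrow B$ implies $A\leftrightarrow C$, and $A\to B$ implies $A\to C$.*
3. *An edge $A\,*\!\!\to B$ of $\mathcal P_{\mathbf T}$ is invisible if and only if some full diagram contains $A\leftrightarrow B$. In particular, visibility does not depend on $\mathbf T$.*

*Proof.* Part 1 holds because $\mathcal G$ contains its MAG, which is an orientation. Part 2 is saturation applied to the inducing path $A\,*\!\!\to B\leftrightarrow C$.

The "if" direction of part 3 was noted in Section 2. For the converse, suppose first that the mark at $A$ is not a tail. Then some MAG in the class contains $A\leftrightarrow B$, and Proposition 1 applies. If the mark is a tail, invisibility gives a member with an inducing path between $A$ and $B$ that points into $A$. This path also points into $B$, as $B$ is not an ancestor of $A$. It remains inducing in a full diagram containing that member, so saturation gives $A\leftrightarrow B$. ∎

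## 4 IDENTIFICATION IN PAGS

Following JZB, a quantity is *identifiable given $\mathcal P$* if a single expression in the input distribution computes it in every model of every member. The equivalence of (a) and (b) below, with Eq. (1), is their Theorem 1. Condition (b′) is the test used in their algorithm, and (c) is the criterion without pc-components.

**Theorem 1.** *Let $\mathbf T$ be a union of buckets of $\mathcal P$, listed as $\mathbf B_1<\dots<\mathbf B_m$ in a partial topological order, and let $\mathbf X$ be one of them. Let $\mathbf N$ be the set of possible children of $\mathbf X$ in $\mathbf T\setminus\mathbf X$. Let $\mathbf S$ be the union of the dc-components in $\mathcal P_{\mathbf T}$ of the nodes of $\mathbf X$. The following are equivalent.*

- *(a) $Q[\mathbf T\setminus\mathbf X]$ is identifiable from $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}$ given $\mathcal P$.*
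- *(b) No $X\in\mathbf X$ has a possible child outside $\mathbf X$ that lies in the pc-component of $X$ in $\mathcal P_{\mathbf T}$.*
- *(b′) No pc-path in $\mathcal P_{\mathbf T}$ joins $\mathbf X$ to $\mathbf N$.*
- *(c) Every edge between $\mathbf X$ and $\mathbf N$ is visible, and $\mathbf N\cap\mathbf S=\emptyset$.*

*When they hold, with $\mathbf B^{(i-1)}=\mathbf B_1\cup\dots\cup\mathbf B_{i-1}$,*

$$Q[\mathbf T\setminus\mathbf X]=\frac{P_{\mathbf v\setminus\mathbf t}}{\prod_{i:\,\mathbf B_i\subseteq\mathbf S}P_{\mathbf v\setminus\mathbf t}(\mathbf B_i\mid\mathbf B^{(i-1)})}\;\sum_{\mathbf x}\prod_{i:\,\mathbf B_i\subseteq\mathbf S}P_{\mathbf v\setminus\mathbf t}(\mathbf B_i\mid\mathbf B^{(i-1)}).\tag{1}$$

*Proof.* By (B2), $\mathbf S$ is a union of buckets. By Lemma 1, no edge between $\mathbf X$ and $\mathbf N$ has an arrowhead in $\mathbf X$. Hence any node of $\mathbf X$ adjacent to $C\in\mathbf N$ is a possible parent of $C$.

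**(b′) ⇒ (b) ⇒ (c).** The first implication is immediate. For the second, an invisible edge between $\mathbf X$ and $\mathbf N$ would violate (b). If $C\in\mathbf N\cap\mathbf S$, take a shortest bi-directed path from $\mathbf X$ to $C$ in $\mathcal P_{\mathbf T}$. By (B2), its first node can be taken to be a possible parent of $C$, which again violates (b).

**(c) ⇒ Eq. (1), and hence (a).** By Proposition 1, it suffices to consider a model of a full diagram $\mathcal G$. Let $\mathbf H$ be the union of the c-components of $\mathcal G_{\mathbf T}$ that meet $\mathbf X$. Then $\mathbf X\subseteq\mathbf S\subseteq\mathbf H$.

*Claim. Let $\mathbf A\subseteq\mathbf T$, and let $W\notin\mathbf S$ be joined to $\mathbf X$ by a bi-directed path in $\mathcal G_{\mathbf A}$. Then $\mathcal G$ contains both $W\to R$ and $W\leftrightarrow R$ for some $R\in\mathbf S\cap\mathbf A$.*

Take a shortest such path $V_0\leftrightarrow\dots\leftrightarrow V_k=W$, so that only $V_0$ is in $\mathbf X$. We cannot have $V_0\to V_1$, since this would give an invisible edge between $\mathbf X$ and $\mathbf N$. No interior node is a parent of a neighbour on the path, since Corollary 1(2) would give a shortcut. So the only directed edge that can run parallel to an edge of the path is $W\to V_{k-1}$. By Corollary 1(1), all earlier edges are bi-directed in $\mathcal P$, and $R=V_{k-1}$ lies in $\mathbf S$. The last edge is not bi-directed in $\mathcal P$, because $W\notin\mathbf S$. Hence $W\to R$, which proves the Claim.

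We apply the Claim twice. First, *$\mathbf X$ has no child in $\mathbf H\setminus\mathbf X$.* Suppose $X\to W$ with $X\in\mathbf X$ and $W\in\mathbf H\setminus\mathbf X$. Then $W\in\mathbf N$, so $W\notin\mathbf S$, and the Claim with $\mathbf A=\mathbf T$ supplies $R\in\mathbf S$. Since $X\to W\to R$, the bucket of $R$ comes after $\mathbf X$. Corollary 1(2) gives $X\to R$, so $R\in\mathbf N\cap\mathbf S$, contrary to (c). Now (Q1) and (Q2) give

$$Q[\mathbf T\setminus\mathbf X]=Q[\mathbf T\setminus\mathbf H]\,Q[\mathbf H\setminus\mathbf X]=\frac{Q[\mathbf T]}{Q[\mathbf H]}\sum_{\mathbf x}Q[\mathbf H].\tag{2}$$

Refine the bucket order to a topological order of $\mathcal G_{\mathbf T}$. Let $\mathbf T_W$ consist of $W$ and its predecessors. Let $q_W$ be the conditional distribution of $W$ given its predecessors under $P_{\mathbf v\setminus\mathbf t}$. By (Q1) and (Q2),

$$q_W=\frac{Q[\mathbf T_W]}{Q[\mathbf T_W\setminus\{W\}]}=\frac{Q[\mathbf K]}{Q[\mathbf K\setminus\{W\}]}\tag{3}$$

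for any union $\mathbf K$ of c-components of $\mathcal G_{\mathbf T_W}$ that contains $W$. Taking $\mathbf K=\mathbf H\cap\mathbf T_W$ and telescoping gives $Q[\mathbf H]=\prod_{W\in\mathbf H}q_W$.

Second, *$q_W$ does not depend on $\mathbf x$ when $W\in\mathbf H\setminus\mathbf S$.* Let $\mathbf K$ be the c-component of $W$ in $\mathcal G_{\mathbf T_W}$. Since $W$ has no child in $\mathbf T_W$, the Claim with $\mathbf A=\mathbf T_W$ shows that $\mathbf K$ misses $\mathbf X$. Thus $\mathbf K\subseteq\mathbf H\setminus\mathbf X$, and so $\mathbf K$ has no parent in $\mathbf X$ either. The last ratio in (3) is therefore free of $\mathbf x$.

These factors leave the sum in (2) and cancel against the denominator. What remains of $Q[\mathbf H]$ is $\prod_{W\in\mathbf S}q_W$, and grouping it by buckets gives (1).

**(a) ⇒ (b′).** Suppose (b′) fails, and take a shortest pc-path $V_0,\dots,V_k$ from $\mathbf X$ to $\mathbf N$ in $\mathcal P_{\mathbf T}$. Its interior avoids $\mathbf X\cup\mathbf N$. If $k=1$, then $V_0$ is a possible parent of $V_k$. If $k>1$, then $V_1$ is a collider and not a possible child of $V_0$, so $V_0\leftrightarrow V_1$. By (B2), we may again take $V_0$ to be a possible parent of $V_k$.

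Every edge of the path except perhaps the last is bi-directed. The last is invisible and has an arrowhead. By Corollary 1(3) and (B3), some full diagram therefore contains

$$V_0\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_k\qquad\text{and}\qquad V_0\to V_k.$$

We define two models of this diagram, indexed by $\varepsilon\in\{0,1\}$, with all variables taking values $\pm1$. Let $U_1,\dots,U_k,\eta$ be independent, with each $U_i$ uniform and $\mathbb E\eta=1/2$. Set

$$V_0=U_1,\qquad V_i=E_iE_{i+1}\quad(1\le i\le k),$$

where $E_1=U_1^{\varepsilon}$, $E_i=U_i$ for $1<i\le k$, and $E_{k+1}=\eta V_0^{\varepsilon}$. All other observed variables are independent and uniform. The equations give

$$V_1\cdots V_k=\eta\,(U_1V_0)^{\varepsilon}.$$

Without intervention this product equals $\eta$. Moreover, $(V_0,\dots,V_{k-1})$ is a bijective function of $(U_1,\dots,U_k)$, so it is uniform and independent of $\eta$. The two models thus have the same positive $P(\mathbf v)$. They also have the same $Q[\mathbf T]$, since no variable outside $\mathbf T$ affects another variable.

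Intervening on $\mathbf V\setminus(\mathbf T\setminus\mathbf X)$ fixes $V_0$ and none of $V_1,\dots,V_k$. The product then has mean $1/2$ for $\varepsilon=0$ and mean $0$ for $\varepsilon=1$. The models disagree on $Q[\mathbf T\setminus\mathbf X]$, so (a) fails, even within a single member. ∎

JZB's algorithm applies Theorem 1 repeatedly. From now on, $\mathbf X$ and $\mathbf Y$ are arbitrary disjoint subsets of $\mathbf V$.

**Algorithm IDP** (JZB).

1. Let $\mathbf D$ be the set of possible ancestors of $\mathbf Y$ in $\mathcal P_{\mathbf V\setminus\mathbf X}$.
2. Split $\mathbf D$ into *cpc-components*, the classes of the equivalence relation generated by pc-paths in $\mathcal P_{\mathbf D}$.
3. For each class $\mathbf C$, start from $\mathbf T=\mathbf V$. While $\mathbf T\ne\mathbf C$, find a bucket in $\mathbf T\setminus\mathbf C$ satisfying (b′), delete it from $\mathbf T$, and update $Q[\mathbf T]$ by (1). Fail if there is no such bucket.
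4. Return $\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf C}Q[\mathbf C]$.

**Theorem 2.** *Any expression returned by IDP equals $P_{\mathbf x}(\mathbf y)$ in every model of every member of $\mathcal P$.*

*Proof.* In any member, all parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$. So (Q1) gives $P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$. The ends of a bi-directed edge within $\mathbf D$ are joined by an invisible edge of $\mathcal P_{\mathbf D}$, and thus lie in one class. So (Q2) gives $Q[\mathbf D]=\prod_{\mathbf C}Q[\mathbf C]$. Throughout step 3, $\mathbf T$ is a union of buckets, and Theorem 1 justifies each update. ∎

### 4.1 ILLUSTRATIVE EXAMPLE

Take the diagram $A\leftrightarrow X\leftrightarrow R\leftrightarrow W$ with the further edge $X\to Y$. Its PAG is $A\circ\!\!\to X\leftrightarrow R\leftarrow\!\!\circ\,W$ with $X\to Y$ visible. Adding $A\to X$ and $W\to R$ makes the diagram full.

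For $\mathbf T=\mathbf V$ and the bucket $\{X\}$, we have $\mathbf N=\{Y\}$ and $\mathbf S=\{X,R\}$, so (c) holds. Here $\mathbf H\setminus\mathbf S=\{A,W\}$, and each of these nodes is a confounded parent of a node in $\mathbf S$, as the Claim requires. With the order $A<X<W<R<Y$, their factors cancel in (2), and Eq. (1) reads

$$P_x(a,w,r,y)=\frac{P(\mathbf v)}{P(x\mid a)\,P(r\mid a,x,w)}\sum_{x'}P(x'\mid a)\,P(r\mid a,x',w).$$

### 4.2 COMPARISON TO ADJUSTMENT

A path from $\mathbf X$ to $\mathbf Y$ is *proper* if only its first node is in $\mathbf X$. Suppose that a set $\mathbf Z$, disjoint from $\mathbf X\cup\mathbf Y$, satisfies the generalized adjustment criterion in $\mathcal P$. Then the following hold (Perković et al., 2015, 2018).

- **(A1)** Every proper possibly directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal P$ starts with a visible edge.
- **(A2)** In every member, each proper directed path from $\mathbf X$ to $\mathbf Y$ avoids $\mathbf Z$, and no other proper path from $\mathbf X$ to $\mathbf Y$ m-connects given $\mathbf Z$.

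Property (A1) is part of the criterion. Property (A2) holds because the criterion is sufficient for adjustment in PAGs and necessary for it in DAGs.

**Theorem 3.** *If IDP fails on $P_{\mathbf x}(\mathbf y)$, then no set satisfies the generalized adjustment criterion for $(\mathbf X,\mathbf Y)$ in $\mathcal P$.*

*Proof.* Suppose $\mathbf Z$ satisfies the criterion and IDP fails at $\mathbf C\subsetneq\mathbf T$. By (A1), no circle edge joins $\mathbf X$ to $\mathbf D$. Hence $\mathbf D$ and $\mathbf C$ are unions of buckets. Every bucket of $\mathbf T\setminus\mathbf C$ violates (b′), and so has a possible child in a later bucket of $\mathbf T$.

*Locating the obstruction.* If $\mathbf T\subseteq\mathbf D$, the last bucket of $\mathbf T\setminus\mathbf C$ would be joined to $\mathbf C$ by a pc-path in $\mathcal P_{\mathbf D}$, contrary to the definition of $\mathbf C$. So $\mathbf T\setminus\mathbf D$ has a last bucket $\mathbf B$. The possible children of $\mathbf B$ in $\mathbf T\setminus\mathbf B$ lie in $\mathbf D$. Their possible parents in $\mathbf B$ must then lie in $\mathbf X$, and the connecting edges are visible by (A1). Thus $\mathbf B$ violates the second clause of (c). By (B2), a bi-directed path in $\mathcal P_{\mathbf T}$ joins some $X\in\mathbf X$ to a possible child of $X$ in $\mathbf D$.

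*Passing to a member.* Fix any orientation $\mathcal M^*$. A bucket of $\mathbf D$ either meets $\mathbf Y$ or has a possible child in a later bucket of $\mathbf D$. A bucket of $\mathbf T\setminus\mathbf D$ has one in a later bucket of $\mathbf T$. By backward induction and (B3), each bucket of $\mathbf T\cup\mathbf D$ has a representative with a directed path to $\mathbf Y$ in $\mathcal M^*$. For buckets of $\mathbf D$, the path can be taken inside $\mathbf D$.

On the bi-directed path, replace each node after $X$ by the representative of its bucket. By (B2) and (B3), $\mathcal M^*$ contains a walk $X=V_0\leftrightarrow\dots\leftrightarrow V_k$ of ancestors of $\mathbf Y$, together with $X\to V_k$. Let $\pi_k$ be a directed path inside $\mathbf D$ from $V_k$ to $\mathbf Y$. By (A2), it avoids $\mathbf Z$.

*Opening a path.* We finish with the usual rerouting of colliders (cf. Richardson, 2003). For $i<k$, let $\pi_i$ be a directed path from $V_i$ to $\mathbf Y$, cut off at its first node in $\mathbf X\cup\mathbf Y\cup\mathbf Z$. Then $\pi_0$ ends in $\mathbf X$ and $\pi_k$ ends in $\mathbf Y$. So there are $i<j$ such that $\pi_i$ ends in $\mathbf X$, $\pi_j$ ends in $\mathbf Y$, and $\pi_l$ ends in $\mathbf Z$ for $i<l<j$.

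Walk backwards along $\pi_i$, along the bi-directed edges to $V_j$, and then along $\pi_j$. At each intermediate $V_l$, make a detour down $\pi_l$ and back. The colliders of this walk are exactly its visits to $\mathbf Z$, so deleting loops leaves a path that m-connects given $\mathbf Z$. The walk meets $\mathbf X$ only at its start, where it has an arrowhead. The path is therefore proper and not directed from $\mathbf X$ to $\mathbf Y$, contradicting (A2). ∎

As JZB observed, the converse fails. For a small example, take $A\circ\!\!\to X\leftarrow\!\!\circ\,Y_1$ with $X\to Y_2$ visible. IDP identifies $P_x(y_1,y_2)=P(y_1)P(y_2\mid x)$, but no set blocks the edge between $X$ and $Y_1$.

## 5 CONCLUSION

Every member of a PAG is contained in a full diagram, and a shortest confounding path in a full diagram can differ from a bi-directed path of the PAG only at its ends. This observation gives JZB's criterion and formula together. The same diagrams carry the counterexamples when the criterion fails, and the soundness of IDP and its comparison with adjustment follow by short arguments.
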